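# Sublinear Time Low-Rank Approximation of PSD Matrices by Sampling the Residual

Claude

*Autonomous unpublished manuscript*

## Contributions

We give a short, self-contained proof of the Musco–Woodruff theorem on relative-error low-rank approximation of positive semidefinite (PSD) matrices in sublinear time.

- **Concrete:** We obtain their $\tilde O(nk^2/\epsilon^4)$ running time. The algorithm reads $\tilde O(nk/\epsilon^2)$ entries, compared with their $\tilde O(nk/\epsilon^{2.5})$, and its output is PSD.
- **High level:** After one partial Cholesky factorization of $A$, a column of $A-L$ can be sampled by squared length with $O(n)$ expected queries, for *every* symmetric $L$ of rank at most $k$. Classical adaptive sampling then applies to $A$ itself. No ridge leverage scores, projection-cost preserving sketches, subspace embeddings or matrix concentration inequalities are needed.

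## 1. Low-Rank Approximation of PSD Matrices

Let $A_k$ be a best rank-$k$ approximation of $A\in\mathbb R^{n\times n}$ in Frobenius norm. For general matrices, one can come within a factor $1+\epsilon$ of its error in time $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\epsilon)$ [CW13]. The first term is unavoidable, since one unread entry may dominate the matrix. Musco and Woodruff [MW17] showed that it can be avoided when $A$ is PSD. We prove their theorem in the following form.

> **Theorem 1 (Main Result).** Given PSD $A\in\mathbb R^{n\times n}$, $1\le k<n$ and $0<\epsilon\le1$, the algorithm of Section 5 runs in $\tilde O(nk^2/\epsilon^4)$ time and outputs $N\in\mathbb R^{n\times k}$ such that, with probability at least $99/100$,
> $$\|A-NN^T\|_F\le(1+\epsilon)\|A-A_k\|_F.$$
> It reads $O\big(nk\log n+nk/\epsilon+\min\{n^2,k^2/\epsilon^4\}\big)$ entries of $A$.

A minimum is at most a geometric mean, so the number of entries is always $\tilde O(nk/\epsilon^2)$. For $n\ge k/\epsilon^3$ it is $O(nk\log n+nk/\epsilon)$, which nearly meets the $\Omega(nk/\epsilon)$ lower bound of [MW17].

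### 1.1 Earlier Proofs

The proof in [MW17] estimates the ridge leverage scores of $A^{1/2}$ with the recursive algorithm of [MM17]. It builds a column sketch and then a row sketch that preserve projection costs, approximates the small matrix, and lifts the result through several sampled regressions. The same authors give an easier argument by adaptive sampling on $A^{1/2}$, but it reads $n^{3/2}\mathrm{poly}(k/\epsilon)$ entries.

Bakshi, Chepurko and Woodruff [BCW20] keep these sketches and add a spectral norm regression theorem. They reach $\tilde O(nk/\epsilon)$ queries, treating an additive $\mathrm{poly}(k/\epsilon)$ term as lower order. Both papers also give speedups from fast matrix multiplication. We use classical multiplication and do not claim those speedups.

The work closest to ours is by Bhattacharjee, Epperly, Musco and Tian [BEMT26]. They sample columns of a PSD matrix by squared length using rejection sampling. This gives a simple algorithm with the weaker *additive* guarantee $\|A-A_k\|_F^2+\epsilon\|A\|_F^2$. To reach relative error one would like to sample from a residual $A-L$, but residuals are generally indefinite. Our main new step, Lemma 3, extends their sampler to these residuals. The other steps adapt known arguments, which we credit and prove where they appear.

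### 1.2 Notation

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$, and put
$$\tau_j=\sum_{i>j}\lambda_i,\qquad \Delta=\|A-A_k\|_F.$$
For symmetric $D$, the matrix $|D|$ is obtained by replacing each eigenvalue by its absolute value. The nuclear norm is $\|D\|_*=\operatorname{tr}|D|$. By Cauchy–Schwarz, $\|D\|_*\le\sqrt n\|D\|_F$, and in particular $\tau_k\le\sqrt n\,\Delta$.

As usual, we count exact arithmetic operations and charge $O(d^3)$ for a $d\times d$ symmetric eigendecomposition. Low-rank matrices are stored in factored form. A symmetric matrix with factors of width $r$ is diagonalized in $O(nr^2)$ time via QR factorization. Queried entries are cached, so none is read twice.

If $\bar Z$ is the average of $r$ independent copies of a random matrix $Z$, then adding variances entry by entry gives
$$\mathbb E\|\bar Z-\mathbb EZ\|_F^2\le\tfrac1r\,\mathbb E\|Z\|_F^2.\tag{1}$$

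## 2. A Coarse Approximation

We first split $A$ into a known low-rank part and a PSD remainder of small trace. The procedure is the adaptive sampling of Deshpande and Vempala [DV06] applied to $A^{1/2}$, also called randomly pivoted Cholesky [MW17, CETW25].

> **Randomly Pivoted Cholesky**
>
> Set $\ell=2\lceil\log_2(600k)\rceil$, $t=k\ell$ and $R_0=A$.
>
> For $j=0,\dots,t-1$, stopping early if $R_j=0$: draw a pivot $p$ with probability $(R_j)_{pp}/\operatorname{tr}R_j$, and set
> $$R_{j+1}=R_j-\frac{(R_je_p)(R_je_p)^T}{(R_j)_{pp}}.$$
> Call the last matrix $R$, and return $\hat A=A-R$ in factored form.

Only the diagonals and the pivot columns are computed. This takes at most $n(t+1)$ queries and $O(nt^2)$ time.

These are ordinary Cholesky steps. So $0\preceq R_{j+1}\preceq R_j$, and the product of the pivot values $(R_j)_{pp}$ is the principal minor $\det A_{S,S}$ on the set $S$ of pivots.

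The next bound and its proof are known. We follow [FMSXZ, Lemma 3.1], the operator counterpart of a theorem of Epperly [Epp26]. The comparison with determinants goes back to [DV06].

> **Lemma 2 (Trace Bound).** With probability at least $1-1/300$,
> $$\operatorname{tr}R\le2\tau_k\le2\sqrt n\,\Delta.\tag{2}$$

*Proof.* Call a possible pivot sequence *bad* if it ends with $\operatorname{tr}R>2\tau_k$. A bad sequence has $t$ distinct pivots and a positive minor. So if one exists, then $\operatorname{rank}A\ge t>k$ and $\tau_k>0$.

The matrix $A-R_j\preceq A$ has rank at most $j$, so its trace is at most $\lambda_1+\dots+\lambda_j$. Hence $\operatorname{tr}R_j\ge\tau_j$. Along a bad sequence we also have $\operatorname{tr}R_j>2\tau_k$ for every $j$. A bad sequence with pivot set $S$ therefore has probability
$$\frac{\det A_{S,S}}{\prod_{j<t}\operatorname{tr}R_j}\le\frac{\det A_{S,S}}{\tau_0\cdots\tau_{k-1}\,(2\tau_k)^{t-k}}.$$
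Comparing coefficients of the characteristic polynomial gives the equality in
$$\sum_{|S|=t}\det A_{S,S}=\sum_{i_1<\dots<i_t}\lambda_{i_1}\cdots\lambda_{i_t}\le\tau_0\cdots\tau_{k-1}\frac{\tau_k^{t-k}}{(t-k)!}.$$
The inequality holds because $i_a\ge a$ for $a\le k$, while the last $t-k$ indices are increasing and exceed $k$. Each set $S$ has $t!$ orderings, so the bad sequences have total probability at most
$$\frac{t!}{(t-k)!}\,2^{k-t}\le(2t)^k2^{-t}=(2k\ell\,2^{-\ell})^k\le\frac1{300}.$$
The last step uses $\ell\le2^{\ell/2}$ and $600k\le2^{\ell/2}$. ∎

If $R=0$, we know $A$ in factored form and can output $A_k$ exactly. From now on assume $R\ne0$. Then all $t$ pivots were taken, so $\operatorname{rank}A>k$ and $\Delta>0$.

## 3. Sampling Columns of the Residual

**Question:** What use is an approximation whose error may be $\sqrt n$ times too large?

It supplies upper bounds on the entries of any residual. Rejection sampling against those bounds loses a factor of $(\sqrt n)^2=n$. We can afford this, since reading the sampled column costs $n$ queries anyway.

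> **Lemma 3 (Residual Sampling).** Let $L$ be symmetric of rank at most $k$, and let $E=A-L$. After $O(nt^2)$ preprocessing time, one can run independent trials, each using one query and $O(k+\log n)$ time, such that:
>
> 1. Conditioned on success, a trial returns index $j$ with probability $\pi_j=\|Ee_j\|^2/\|E\|_F^2$.
> 2. If (2) holds, a trial succeeds with probability at least $1/(25n)$.

*Proof.* Write $E=R+D$, where $D=\hat A-L$ is known and has rank at most $t+k$. Diagonalize $D$ and compute
$$w_i=R_{ii}+|D|_{ii}\qquad(i=1,\dots,n).$$
The spectral decompositions of $R$ and $D$ give vectors $z_a$ with $E=\sum_a\pm z_az_a^T$ and $R+|D|=\sum_az_az_a^T$. By Cauchy–Schwarz,
$$E_{ij}^2\le\Big(\sum_a z_a(i)^2\Big)\Big(\sum_a z_a(j)^2\Big)=w_iw_j.$$

A trial draws $i$ and $j$ independently from the distribution $w/\|w\|_1$ and computes $E_{ij}=A_{ij}-L_{ij}$. With probability $E_{ij}^2/(w_iw_j)$ it succeeds and returns $j$. Thus the pair $(i,j)$ is drawn and accepted with probability $E_{ij}^2/\|w\|_1^2$. This proves the first claim and shows that the success probability is $\|E\|_F^2/\|w\|_1^2$.

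Since $L$ has rank at most $k$, we have $\Delta\le\|E\|_F$. Under (2), therefore,
$$\|w\|_1=\operatorname{tr}R+\|E-R\|_*\le2\operatorname{tr}R+\|E\|_*\le4\sqrt n\,\Delta+\sqrt n\,\|E\|_F\le5\sqrt n\,\|E\|_F.\qquad∎$$

With $\hat A=L=0$, the trial is exactly that of [BEMT26].

## 4. Boosting an Approximation

We now improve a given approximation $L$. Sampled columns of its residual determine a subspace, and sampled entries determine a new approximation within that subspace.

> **Boost$(L,\eta)$**, for symmetric $L$ of rank at most $k$ and $0<\eta\le1$
>
> 1. Let $E=A-L$. Use Lemma 3 to draw $m=\lceil2k/\eta\rceil$ independent indices from $\pi$, and read those columns of $E$.
> 2. Let $Q\in\mathbb R^{n\times d}$ be an orthonormal basis for the span of these columns and the columns of $L$. Write $q_i^T$ for its rows and put $\rho_i=\|q_i\|^2/d$.
> 3. Draw $s=\lceil4d^2/\eta^2\rceil$ independent pairs, choosing $(i,j)$ with probability $\rho_i\rho_j$. Let $\tilde E$ be the average of the matrices $\frac{E_{ij}}{\rho_i\rho_j}e_ie_j^T$ over these pairs. Set $W=Q^T(L+\tilde E)Q$.
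> 4. Let $X$ be a PSD matrix of rank at most $k$ nearest to $W$ in Frobenius norm. Return $L'=QXQ^T$.

To find $X$, diagonalize $(W+W^T)/2$ and keep its $k$ largest positive eigenvalues, or all the positive ones if there are fewer.

> **Lemma 4 (Boosting).** The output of Boost$(L,\eta)$ satisfies
> $$\mathbb E\|A-L'\|_F^2\le(1+\eta)\big(\Delta^2+2\eta\|A-L\|_F^2\big).$$

The proof starts with the variance calculation behind adaptive sampling [FKV04, DRVW06]. Approximations of the form $QXQ^T$ appear in [CW17] and in [BCW20], where $X$ is also fitted by sampling with the row norms of $Q$. Here we estimate only the residual, so a plain average can replace their regression. The final triangle inequality is standard; compare [TYUC17, Proposition 6.1].

*Proof.* Let $P=QQ^T$.

**The subspace contains a good approximation.** Write $A_k=AVV^T$, where $V\in\mathbb R^{n\times k}$ holds the top $k$ orthonormal eigenvectors and has rows $v_j^T$. For $j\sim\pi$, the matrix $Z=Ee_jv_j^T/\pi_j$ satisfies
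$$\mathbb EZ=EV,\qquad\mathbb E\|Z\|_F^2\le\|E\|_F^2\sum_j\|v_j\|^2=k\|E\|_F^2.$$
Let $\bar Z$ be its average over the $m$ indices of step 1. The projection $I-P$ annihilates both $L$ and $\bar Z$, so $(I-P)AV=(I-P)(EV-\bar Z)$. By (1),
$$\mathbb E\|(I-P)A_k\|_F^2=\mathbb E\|(I-P)AV\|_F^2\le\frac km\|E\|_F^2\le\frac\eta2\|E\|_F^2.$$

We have $\langle A-A_k,A_k\rangle=0$. Also $\langle A-A_k,PA_kP\rangle\ge0$, since both matrices are PSD. Hence
$$\|A-PA_kP\|_F^2\le\Delta^2+\|A_k-PA_kP\|_F^2.$$
The two terms in $A_k-PA_kP=(I-P)A_k+PA_k(I-P)$ are orthogonal, and each has norm at most $\|(I-P)A_k\|_F$. Therefore
$$\mathbb E\|A-PA_kP\|_F^2\le\Delta^2+\eta\|E\|_F^2.\tag{3}$$

**The matrix $W$ is close to $Q^TAQ$.** Fix $Q$, and let $F=W-Q^TAQ=Q^T\tilde EQ-Q^TEQ$. The matrix $Q^T\tilde EQ$ averages $s$ independent copies of $Z'=E_{ij}q_iq_j^T/(\rho_i\rho_j)$. Since $\|q_i\|^2=d\rho_i$, we have $\mathbb EZ'=Q^TEQ$ and $\mathbb E\|Z'\|_F^2\le d^2\|E\|_F^2$. By (1),
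$$\mathbb E\|F\|_F^2\le\frac{d^2}s\|E\|_F^2\le\frac{\eta^2}4\|E\|_F^2.\tag{4}$$

**Combining the bounds.** Let $\tilde A=A+QFQ^T$, so that $Q^T\tilde AQ=W$. For every $d\times d$ matrix $Y$, the Pythagorean theorem gives
$$\|\tilde A-QYQ^T\|_F^2=\|\tilde A-QWQ^T\|_F^2+\|W-Y\|_F^2.$$
The matrix $Y=Q^TA_kQ$ is a candidate in step 4, so $\|\tilde A-L'\|_F\le\|\tilde A-PA_kP\|_F$. Since $\|A-\tilde A\|_F=\|F\|_F$, two triangle inequalities give
$$\|A-L'\|_F\le\|A-PA_kP\|_F+2\|F\|_F.$$
Square this using $(a+b)^2\le(1+\eta)(a^2+b^2/\eta)$, take expectations, and apply (3) and (4). ∎

## 5. Full Algorithm

As in [DV06], we run several cheap rounds followed by one accurate round.

> **PSD Low-Rank Approximation**
>
> 1. Run Randomly Pivoted Cholesky and set $L=\hat A_k$. If $\operatorname{tr}R=0$, go to step 4.
> 2. Repeat $L\leftarrow\text{Boost}(L,1/5)$ for $T=\lceil\log_2(9n)\rceil$ rounds.
> 3. Set $L\leftarrow\text{Boost}(L,\epsilon/1500)$.
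> 4. Return $N\in\mathbb R^{n\times k}$ with $NN^T=L$.
>
> Let $m_*=10kT+\lceil3000k/\epsilon\rceil$ be the total number of columns requested. If more than $7500\,nm_*$ trials of Lemma 3 are needed, stop and return $N=0$.

*Proof of Theorem 1.* If $R=0$, the output is exact. Otherwise fix an outcome of step 1 satisfying (2), and first consider the algorithm without the limit on trials.

**Accuracy.** Since $0\preceq\hat A\preceq A$, each eigenvalue of $\hat A$ is at most the corresponding eigenvalue of $A$. Thus $\|\hat A-\hat A_k\|_F\le\Delta$, and
$$\|A-\hat A_k\|_F\le\|R\|_F+\Delta\le\operatorname{tr}R+\Delta\le3\sqrt n\,\Delta.$$
Let $x_r$ be the expected squared error after $r$ rounds of step 2. Then $x_0\le9n\Delta^2$, and Lemma 4 gives $x_{r+1}\le\frac65\Delta^2+\frac12x_r$. Hence
$$x_T\le\tfrac{12}5\Delta^2+2^{-T}\cdot9n\Delta^2\le4\Delta^2.$$
After step 3, with $\eta=\epsilon/1500$,
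$$\mathbb E\|A-L\|_F^2\le(1+\eta)(1+8\eta)\Delta^2\le(1+10\eta)\Delta^2.$$
The excess $\|A-L\|_F^2-\Delta^2$ is nonnegative, because $L$ has rank at most $k$. By Markov's inequality it exceeds $2\epsilon\Delta^2$ with probability at most $5\eta/\epsilon=1/300$. Otherwise $\|A-L\|_F\le(1+\epsilon)\Delta$.

**Failure probability.** By Lemma 3, the expected number of trials is at most $25nm_*$. So the limit is exceeded with probability at most $1/300$. Adding the failure probabilities of Lemma 2 and of the accuracy bound gives at most $1/100$.

**Cost.** The following bounds hold on every run.

- Step 1 uses $O(nk\log n)$ queries and $\tilde O(nk^2)$ time.
- The trials, with their preprocessing, use $O(nm_*)=O(nk\log n+nk/\epsilon)$ queries and $\tilde O(nk^2/\epsilon)$ time.
- In a call to Boost, $d\le\min\{n,k+m\}$ and $k+m=O(k/\eta)$. Apart from the trials, the call reads at most $nm+s=O(nk/\eta+k^2/\eta^4)$ entries.
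- The matrix $\tilde E$ has at most $s$ nonzero entries. Forming it and the product $\tilde EQ$ takes $\tilde O(s(k+d))=\tilde O(dk^2/\eta^4)$ time, which is $\tilde O(nk^2/\eta^4)$. The remaining linear algebra takes $O(n(k+m)^2)=O(nk^2/\eta^2)$ time.

There are $O(\log n)$ calls with $\eta=1/5$ and one with $\eta=\Theta(\epsilon)$. Summing, and noting that $A$ has only $n^2$ entries to read, gives the stated bounds. ∎

## 6. Summary of Main Ideas

- Partial Cholesky factorization writes every residual as a known low-rank matrix plus a PSD matrix of trace $O(\sqrt n\,\Delta)$.
- This gives bounds $E_{ij}^2\le w_iw_j$ of total mass $O(n)\|E\|_F^2$, so sampling a residual column takes about as many queries as reading it.
- Two variance calculations show that the error contracts geometrically toward $O(\Delta)$. The initial $\sqrt n$ loss then costs only $O(\log n)$ rounds.

## 7. Open Questions

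- Can an equally elementary argument remove the terms $nk\log n$ and $k^2/\epsilon^4$, giving $O(nk/\epsilon)$ queries for all parameters?
- Can the trials be batched simply enough to recover the fast matrix multiplication running time of [BCW20]?
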